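# Learning Regular Languages From Lexicographically Ordered Incomplete Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Sempere and García identifies any regular language in the limit, provided that every string is presented in lexicographic order. We remove the requirement that every string be presented. Our algorithm outputs consistent deterministic finite automata (DFAs), keeps no list of past examples, and has polynomial update time. On complete presentations it retains their guarantees of consistency, hypothesis size and identification. On an arbitrary ordered presentation it converges to a DFA which is correct on every presented string. The main result is that the number of mind changes grows essentially as the square root of the number of omitted strings, whereas the earlier merging rule can be forced to make linearly many. An exponent below 1/2 would give an attack on local pseudorandom generators beyond those known.

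## 1 Introduction.

Porat and Feldman [15] showed that regular languages can be learned from a complete, lexicographically ordered presentation without storing the examples. Sempere and García [16] achieved this with consistent deterministic hypotheses which are never larger than the target. Their update time is polynomial in the size of the whole sample.

Later work made the process efficient. For a target with $n$ states over $k$ symbols, Ibarra and Jiang [12] needed polynomial time and $kn^3$ smallest counterexamples, and Birkendorf, Böker and Simon [4] reduced this to $kn^2$. These counterexamples correspond to mind changes on a complete ordered presentation. Kosoy [13] gave predictors, not of DFA form, whose mistakes are nearly linear in $kn$, up to polylogarithmic factors in the number of examples.

These results assume that no string is missing. If $d$ strings of length less than $\ell$ are omitted, one can apply them to the sequence with its gaps filled in or marked. This yields $k(n+d\ell)^2$ mind changes from [4], and bounds that are in general at least linear in $d$ from [13]. Angluin, Kriķis, Sloan and Turán [2] study adversarial omissions when membership queries are available, allowing a cost polynomial in the total length of the omitted strings. The halving method makes a number of mistakes independent of $d$, but takes exponential time. We know of no earlier efficient algorithm with a bound sublinear in $d$.

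The algorithm below is deterministic and is told none of $n$, $d$ and $\ell$. With $w$ denoting the current string, it has these properties.

1. Every hypothesis is a DFA consistent with all examples read.
2. While $d=0$, the hypothesis has at most $n$ states. It always has $O(n(n+d\ell)(|w|+1))$ states.
3. It converges on every ordered presentation, even if infinitely many strings are omitted. On a complete presentation the limit is the canonical acceptor.
4. At every moment, the number of mind changes so far is
$$O(P\log 2P),\qquad\text{where } P=n\ell\,\bigl(kn+\sqrt{kd}\,\bigr).$$
While $d=0$ it is at most $kn^2$.
5. The update time is polynomial in $k$, $|w|$ and the size of the current hypothesis.

For complete presentations, properties 1 to 3 are the three theorems of [16]. Property 4 is the main contribution. The size bound $n$ cannot be extended to incomplete samples together with properties 1 and 5 unless $\mathrm P=\mathrm{NP}$, because finding a smallest consistent DFA is NP-hard [8].

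Several tools are borrowed. The merging rule is that of [16], and its analysis resembles that of cover automata [5]. We use multiplicative weights [14] and identification by enumeration [7]. Matrix exponentials are used as in online matrix completion [9, 10] and online sign selection [17]. What is new is the reduction of $d$ omissions to a matrix problem with about $\sqrt d$ relevant rows and columns, and the conversion of the resulting predictor into DFA hypotheses.

Part 2 fixes the notation. Part 3 describes the algorithm and proves properties 1 to 4. Part 4 treats time, space and lower bounds.

## 2 Basic concepts and notation.

For standard facts on automata see [11]. The alphabet $\Sigma$ has $k$ symbols, and $\lambda$ is the empty string.

**Definition 1.** The *lexicographic order* $<$ compares strings by length and then alphabetically. Thus $u<v$ implies $uz<vz$ and $zu<zv$. The successor of $x$ is $\mathrm{succ}(x)$. A symbol $\bot$ precedes all strings, and $\mathrm{succ}(\bot)=\lambda$.

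**Definition 2.** A *labelling* is a map $y:\Sigma^*\to\{+1,-1\}$. Languages and DFAs are regarded as labellings, with $+1$ for acceptance. DFAs are complete, and $|G|$ is the number of states of $G$. The target is $L$, its canonical acceptor is $A(L)$, and $n=|A(L)|$.

By adding a prefix tree to a DFA, we can change its labels on a finite set $X$ using at most
$$\sum_{v\in X}(|v|+1)\quad\text{additional states.}\tag{1}$$

**Definition 3.** An *ordered presentation* of $L$ is a sequence of examples $(w,L(w))$ whose strings strictly increase. It is *complete* if all strings occur. After $w$ is read, the *omitted* strings are those below $w$ which have not occurred. Their number is $d$, and $\ell$ is one more than their greatest length, with $\ell=1$ if $d=0$.

**Definition 4.** A *counterexample* is an example misclassified by the hypothesis in force. A *mind change* is an example after which the hypothesis is different.

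**Definition 5.** Fix a labelling $y$ and a string $x$. We say that $u$ *matches* $v$ if $u\le v$ and $y(uz)=y(vz)$ whenever $vz\le x$. Let $\rho(v)$ be the least string matching $v$. The automaton $C(y,x)$ has state set $Q=\{v:\rho(v)=v\}$, initial state $\lambda$, and transitions $\delta(q,a)=\rho(qa)$. A state $q$ accepts when $y(q)=+1$.

This automaton depends only on the labels up to $x$. Each transition goes to the first compatible state, as in [16].

**Lemma 1.**

(a) *$C(y,x)$ is a DFA which agrees with $y$ up to $x$, and no such DFA has fewer states. In particular it is a minimal DFA. Each state $q$ satisfies $q\le x$ and is reached by the string $q$.*

(b) *For fixed $y$, at most $ks^2$ different automata $C(y,x)$ have at most $s$ states.*

**Proof.** Matching is reflexive and transitive, so $\rho(v)\in Q$. If $u$ matches $v$, then $ua$ matches $va$. Hence $Q$ is prefix-closed, and each $q\in Q$ reaches itself. Every $v>x$ is matched by $\lambda$, so all states are at most $x$.

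By induction on $|v|$, the state reached by $v$ matches $v$. This gives agreement with $y$ up to $x$. If $q<q'$ are states, some $z$ satisfies $q'z\le x$ and $y(qz)\ne y(q'z)$. Every DFA agreeing with $y$ up to $x$ must therefore separate $q$ and $q'$. This proves (a).

As $x$ increases, matching becomes stricter, so $\rho(v)$ never decreases and $Q$ only grows. Each change of automaton adds a state or moves a transition to a greater state. Within size $s$ there are thus at most $1+(s-1)+ks(s-1)\le ks^2$ automata. ∎

For real symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We use the Golden–Thompson inequality: $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for all real symmetric $X,Y$ of the same size [3].

## 3 Algorithm and properties.

Until a string is omitted, the algorithm uses the automata of Definition 5. Afterwards it follows an auxiliary *core learner*, which treats each omitted string as having the label that its hypothesis predicted.

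The core learner predicts the label of $tz$ from two sources:

- the labels of strings $uz$ with $u<t$;
- earlier counterexamples, arranged in a matrix indexed by prefixes and suffixes.

The first source can fail when $uz$ was omitted, and the second compensates for this. The main algorithm does not store the configuration of the core learner. It reconstructs that configuration from the current DFA when needed.

Figure 1 gives the algorithm, and its operations are defined below.

```
Initially A is the one-state DFA for the empty set, x = ⊥, gap = false.
Input : A, x, gap, and an example (w, L(w)) with w > x.
Output: the new values of A, x, gap.
Method:
   if not gap and w ≠ succ(x) then
        gap := true;  A := replay(A, x)
   endif
   if A(w) ≠ L(w) then
        A := flip(A, w)
        if gap then A := replay(A, w) endif
   endif
   x := w
```

Figure 1: Learning from an ordered presentation with omissions.

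**flip$(G,w)$.**

This returns $C(y,w)$, where $y$ agrees with $G$ below $w$ and $y(w)=-G(w)$.

**vote$(G,w)$.**

This operation uses a *capacity* $B\ge2$ and an increasing list of strings $W=(w_1,\dots,w_r)$, with $r\le B$.

A *split* of $w$ is a pair $(t,z)$ with $w=tz$ and $|t|\le B$. The first components of the splits of members of $W$ are its *old prefixes*. The second components are its *old suffixes*. There are at most $B(B+1)$ of each.

Fix a labelling $y$. For $u<t$, put $\varphi_{t,u}(w_i)=y(uz)$ if the following conditions hold, and $\varphi_{t,u}(w_i)=0$ otherwise:

- $(t,z)$ is a split of $w_i$;
- $t$ is an old prefix of $(w_1,\dots,w_{i-1})$;
- at most $B$ strings $z'<z$ satisfy $y(uz')\ne y(tz')$.

Define
$$\mu(u)=(2k)^{-|u|-1},\qquad \omega(t,u)=\prod_{w\in W}\Bigl(1+\tfrac12\,y(w)\varphi_{t,u}(w)\Bigr).$$
Then $\sum_u\mu(u)\le1$. Also $\omega(t,u)>0$, and $\omega(t,u)=1$ unless $t$ is old.

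Take an orthonormal family with one vector $e_t$ and one vector $f_t$ for every string $t$. For $\tau=1,\dots,B$, put
$$Z(w)=\sum_{\text{splits }(t,z)\text{ of }w}\bigl(e_tf_z^{\mathsf T}+f_ze_t^{\mathsf T}\bigr),\qquad K_\tau=\sum_{w\in W}\Bigl(\frac{y(w)Z(w)}{\tau}-\frac{Z(w)^2}{\tau^2}\Bigr).$$
Different splits of one string use disjoint pairs of vectors. Hence
$$Z(w)^2=\sum_{\text{splits }(t,z)\text{ of }w}\bigl(e_te_t^{\mathsf T}+f_zf_z^{\mathsf T}\bigr).\tag{2}$$

The *potential* of $W$ is
$$\Phi(W)=\sum_t\sum_{u<t}\mu(u)\bigl(\omega(t,u)-1\bigr)+\sum_{\tau=1}^B\operatorname{tr}\bigl(e^{K_\tau}-I\bigr).$$
The traces may be taken over any finite set of coordinates containing the old ones, since further coordinates contribute zero. The potential depends only on the labels up to $w_r$, and the empty list has potential $0$.

Suppose $r<B$ and $w$ exceeds all members of $W$. For $\sigma=\pm1$, let $\Phi_\sigma$ be the potential of $W$ with $w$ appended, using the labels of $G$ below $w$ and the label $\sigma$ at $w$. Put
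$$g_G(w)=\tfrac12(\Phi_{+1}-\Phi_{-1}).$$
This depends on $G$ only through its labels below $w$. The operation returns a rational number within distance $1$ of $g_G(w)$, computed as in Part 4.1.

**lookahead$(G,x)$.**

Call $tz$ a *candidate* for $G$ if $t$ is an old prefix and at least one of the following holds:

- $z$ is an old suffix;
- for some state $q$ of $G$, the string $z$ is among the first $B+1$ strings that distinguish $q$ from the state reached by $t$.

Let $s$ be the initial size of $G$, and set $p:=x$. The operation looks for the least candidate $w>p$ such that
$$G(w)\cdot\mathrm{vote}(G,w)<0\qquad\text{and}\qquad|\mathrm{flip}(G,w)|\le2s.$$
If there is one, it sets $G:=\mathrm{flip}(G,w)$ and $p:=w$, and repeats with the new $G$. Otherwise it returns $G$. The values of $W$, $B$ and $s$ stay fixed throughout.

**revise$(x)$.**

Let $U_0,U_1,\dots$ list all DFAs in order of nondecreasing size. A configuration of the core learner is a tuple $(H,s,i,B,W)$. Initially $H$ is the one-state DFA for the empty set, $s=1$, $i=0$, $B=2$, and $W$ is empty.

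The core learner ignores examples classified correctly by $H$. On a counterexample $x$ it performs these steps.

1. Set $G:=\mathrm{flip}(H,x)$.
2. If $i\notin\{1,2,4,8,\dots\}$ and $|G|\le2s$, append $x$ to $W$. We then say that $x$ is *recorded*.
3. If $W$ has $B$ members, empty it and double $B$.
4. Set $s:=|G|$ and $i:=i+1$.
5. If $i=2^j$ for an integer $j\ge0$, let $H$ be the minimal DFA agreeing with $G$ up to $x$ and with $U_j$ above $x$. This is a *trial*. Otherwise set $H:=\mathrm{lookahead}(G,x)$.

**replay$(Y,x)$.**

Start the core learner in its initial configuration. While $H$ and $Y$ differ on some string up to $x$, apply revise to the least such string. Then return $H$.

We first prove three lemmas about these operations, and then the four theorems.

**Lemma 2.** *In the definition of the vote, with $\Phi(W)$ computed from the labels of $G$:*

(a) *$\Phi_\sigma\le\Phi(W)+\sigma g_G(w)$ for $\sigma=\pm1$.*

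(b) *If $w$ is not a candidate for $G$, then $G(w)g_G(w)\ge0$.*

**Proof.** (a) The values $\varphi_{t,u}(w)$ do not depend on $\sigma$. So the average over $\sigma$ of each new weight $\omega(t,u)$ is the old weight.

Write $Z=Z(w)$. Since $\cosh a\le e^{a^2}$ for real $a$, we have $\cosh(Z/\tau)e^{-Z^2/\tau^2}\preceq I$. By Golden–Thompson,
$$\tfrac12\sum_{\sigma}\operatorname{tr}e^{K_\tau+\sigma Z/\tau-Z^2/\tau^2}\le\operatorname{tr}\bigl(e^{K_\tau}\cosh(Z/\tau)e^{-Z^2/\tau^2}\bigr)\le\operatorname{tr}e^{K_\tau}.$$
Thus $\frac12(\Phi_{+1}+\Phi_{-1})\le\Phi(W)$, which is (a).

(b) No split of $w$ has both components old. In each split choose a coordinate that is not old. Let $J$ be the diagonal matrix with $-1$ at the chosen coordinates and $+1$ elsewhere. Then $JK_\tau J=K_\tau$ and $JZJ=-Z$. The traces for the two values of $\sigma$ are therefore equal, and
$$g_G(w)=\tfrac12\sum_t\sum_{u<t}\mu(u)\,\omega(t,u)\,\varphi_{t,u}(w).$$

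Suppose $\varphi_{t,u}(w)=-G(w)$, where $w=tz$. Then $t$ is old, $z$ distinguishes the states reached by $u$ and $t$, and at most $B$ smaller strings do so. This would make $w$ a candidate. Hence every $\varphi_{t,u}(w)$ is $0$ or $G(w)$. ∎

**Lemma 3.** *Let $G=C(y,x)$ and $s=|G|$. Suppose $W$ has fewer than $B$ members, all at most $x$. Then $\mathrm{lookahead}(G,x)$ stops after fewer than $4ks^2$ replacements. Its output $H$ is minimal, has at most $2s$ states, and agrees with $G$ up to $x$. For every $w>x$,*
$$|\mathrm{flip}(H,w)|>2s\qquad\text{or}\qquad H(w)g_H(w)\ge-1.\tag{3}$$

**Proof.** A replacement at $w$ preserves all labels below $w$, and the replacement points increase. After any number of replacements, the automata produced are thus pairwise different and have the form $C(y',p)$ for one labelling $y'$. Lemma 1 and the size test give all the claims except (3).

Condition (3) at $w$ depends only on the labels up to $w$, so later replacements preserve it. If a replacement occurs at $w$, the new label has the sign of the approximate vote, and the second alternative holds.

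Otherwise $w$ is passed over in some search, possibly the final unsuccessful one. If it is not a candidate at that time, Lemma 2(b) applies. If it is, it fails one of the two tests, and this gives one of the alternatives. ∎

**Lemma 4.** *The core learner is consistent with all examples it has read. Once gap is true, the algorithm of Figure 1 has the same hypothesis as the core learner run on the same examples from the beginning.*

**Proof.** Let $x_1<x_2<\cdots$ be the counterexamples of the core learner, and let $H_0,H_1,\dots$ be its hypotheses. Put $G_i=\mathrm{flip}(H_{i-1},x_i)$.

In both cases of step 5, $H_i$ agrees with $G_i$ up to $x_i$. So it agrees with $H_{i-1}$ below $x_i$ and is correct at $x_i$. Consistency follows by induction. It also follows that, for $j\le i$,
$$G_j=C(G_i,x_j),\quad\text{and $x_j$ is the least string on which $H_{j-1}$ and $G_i$ differ.}\tag{4}$$
Hence $\mathrm{replay}(G_i,x_i)$ applies revise to exactly $x_1,\dots,x_i$ and returns $H_i$.

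When the first gap is noticed, the earlier examples are all the strings up to $x$, and $A$ labels them correctly. So $\mathrm{replay}(A,x)$ reproduces the run of the core learner on them. By the preceding paragraph, every subsequent counterexample leads both algorithms to the same hypothesis. ∎

**Theorem 1.** *On every ordered presentation, each hypothesis is a minimal DFA consistent with all examples read.*

**Proof.** Before the first gap, flip corrects the current label and preserves the earlier ones. Afterwards Lemma 4 applies. Minimality follows from Lemmas 1 and 3 and the definition of a trial. ∎

**Theorem 2.** *While no string has been omitted, the hypothesis has at most $n$ states. In general, after $w$ is read it has $O(n(n+d\ell)(|w|+1))$ states.*

**Proof.** Before the first gap, each hypothesis other than the initial one is some $C(L,x)$. Lemma 1(a) gives the first claim.

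For the core learner, $G_i$ differs from $L$ up to $x_i$ only on omitted strings. By (1) and Lemma 1(a),
$$|G_i|\le n+d\ell.\tag{5}$$
A hypothesis produced by lookahead has at most twice this size.

Let $j_0$ be the least index such that $U_{j_0}$ accepts $L$. A trial with $U_{j_0}$ has no subsequent counterexample. So only indices $j\le j_0$ are tried, and these satisfy $|U_j|\le n$. A trial is the minimization of a product of $G_i$, $U_j$, and a DFA with $O(|x_i|+1)$ states for $\{v:v\le x_i\}$. ∎

**Theorem 3.** *On every ordered presentation of a regular language $L$, the algorithm converges to a DFA which agrees with $L$ on every presented string. On a complete presentation this DFA is $A(L)$.*

**Proof.** Before the first gap, mind changes produce pairwise different automata $C(L,x)$. By Lemma 1(b), there are at most $kn^2$ of them. The core learner receives at most $2^{j_0}$ counterexamples, with $j_0$ as above. Thus the hypothesis is eventually constant, and Theorem 1 gives both conclusions. ∎

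**Theorem 4.** *At every moment of every ordered presentation, the number of mind changes is $O(P\log2P)$, where $P=n\ell(kn+\sqrt{kd})$ and the implied constant is absolute. The same bound holds for the number of counterexamples of the core learner.*

**Proof.** The main task is to show that, whenever the list $W$ reaches its capacity $B$,
$$B\le264\,P\Lambda,\qquad\text{where }\Lambda=\ln(2kB)>1.\tag{6}$$

Consider such a moment. Let $x$ be the last member of $W$, and let $y$ be the labelling given by the automaton $G$ of step 1. By (4), $y$ agrees with the labels used when each member of $W$ was appended. Also $y(w)=L(w)$ for $w\in W$.

The set $X=\{v\le x:y(v)\ne L(v)\}$ has at most $d$ members, all of length less than $\ell$. Put
$$R=kn+\sqrt{kd},\qquad h=\ell\sqrt{kd}.$$
Thus $P=n\ell R$. We may assume $B\ge9P$, since otherwise (6) holds.

*Step 1: the potential is small.*

A recorded counterexample $w$ refutes either the initial hypothesis or an output $H$ of lookahead. For the initial hypothesis there are no candidates, so Lemma 2(b) applies. In the other case, the size test in revise excludes the first alternative of (3). In both cases $H(w)g_H(w)\ge-1$.

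Since $y(w)=-H(w)$, Lemma 2(a) shows that recording $w$ raises the potential by at most $1$. Hence $\Phi(W)\le B$. Restricting to old prefixes and old coordinates gives
$$\sum_{t\text{ old}}\sum_{u<t}\mu(u)\omega(t,u)+\sum_{\tau=1}^B\operatorname{tr}e^{K_\tau}\le B+B(B+1)+2B^2(B+1)\le(2B)^3.$$
All terms on the left are positive. Consequently
$$\mu(u)\omega(t,u)\le(2B)^3\quad(u<t),\qquad K_\tau\preceq3\Lambda I\quad(1\le\tau\le B).\tag{7}$$

*Step 2: choosing strings to copy from.*

Call a string *heavy* if it is a prefix of more than $h$ members of $X$, and *light* otherwise. Prefixes of heavy strings are heavy. If $d=0$ there are no heavy strings. Otherwise there are at most $d\ell/h=\sqrt{d/k}$, because each member of $X$ has at most $\ell$ prefixes.

For each state $q$ of $A(L)$ reached by a light string, let $u_q$ be the least such string. From now on, $q$ ranges over these states. Let $S$ consist of all heavy strings and all the $u_q$.

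The set $S$ contains $\lambda$ and is prefix-closed. Indeed, suppose $u_q=va$ with $v$ light, and let $v$ reach $q'$. Then $u_{q'}a$ is light, reaches $q$, and is at most $va$. Hence $v=u_{q'}$.

Put $T=S\Sigma\setminus S$. We have
$$|S|\le n+\sqrt{d/k}\le R,\qquad |T|\le k|S|\le R.$$
Each string outside $S$ has exactly one prefix in $T$, and strings in $S$ have none. Every $t\in T$ is light and satisfies $|t|\le|S|\le B$.

Let $T_q$ be the set of members of $T$ reaching $q$. Then $u_q<t$ for all $t\in T_q$. Among the prefixes of $u_q$, at most $\ell$ are heavy and at most $n$ are light. Thus $|u_q|+1\le n+\ell$, and
$$\ln(1/\mu(u_q))\le(n+\ell)\ln(2k)\le2n\ell\Lambda.\tag{8}$$

Define $\varepsilon_q(z)=\frac12\bigl(L(u_qz)-y(u_qz)\bigr)$ if $u_qz\le x$, and $\varepsilon_q(z)=0$ otherwise. This function has values in $\{0,\pm1\}$. It is nonzero on at most $h$ strings, all of length less than $\ell$.

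Each $w\in W\setminus S$ can be written uniquely as $w=tz$ with $t\in T_q$ for some $q$. For this decomposition,
$$L(w)=L(u_qz)=y(u_qz)+2\varepsilon_q(z).$$
Summing the identity $y(w)L(w)=1$ over $W$ gives
$$B\le R+E_1+E_2,\tag{9}$$
where
$$E_1=\sum_{w\in W\setminus S}y(w)y(u_qz),\qquad E_2=\sum_{w\in W\setminus S}2y(w)\varepsilon_q(z).$$

*Step 3: bounding $E_1$.*

Fix $t\in T_q$, and let $W_t$ consist of the members of $W$ with prefix $t$. The strings $t$ and $u_q$ are light and reach the same state of $A(L)$. For $tz\in W_t$, there are therefore at most $2h\le B$ strings $z'<z$ with $y(tz')\ne y(u_qz')$. It follows that $\varphi_{t,u_q}(tz)=y(u_qz)$ for every member of $W_t$ except the first, where it is $0$.

For $a\in\{0,\pm1\}$ we have $\ln(1+a/2)\ge a/2-1/4$. Together with (7) and (8), this gives
$$\tfrac12\sum_{w\in W_t}y(w)\varphi_{t,u_q}(w)-\tfrac14|W_t|\le\ln\omega(t,u_q)\le5n\ell\Lambda.$$
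So $W_t$ contributes at most $1+10n\ell\Lambda+|W_t|/2$ to $E_1$. The sets $W_t$ are disjoint, and therefore
$$E_1\le R+10P\Lambda+B/2.\tag{10}$$

*Step 4: bounding $E_2$.*

Let $\alpha=(n\ell)^{1/4}$, and put
$$\xi_q=\alpha\sum_{t\in T_q}e_t+\alpha^{-1}\sum_z\varepsilon_q(z)f_z.$$
By the definition of $Z(w)$ and the uniqueness of the prefix in $T$,
$$E_2=\sum_q\sum_{w\in W}y(w)\,\xi_q^{\mathsf T}Z(w)\xi_q.$$

Since $nh\le n\ell R$, we have
$$\sum_q\|\xi_q\|^2\le\alpha^2R+\alpha^{-2}nh\le2\sqrt{n\ell}\,R.$$
A string has at most one prefix in $T$ and at most $\ell$ suffixes of length less than $\ell$. Hence (2) gives, for each $w$,
$$\sum_q\xi_q^{\mathsf T}Z(w)^2\xi_q\le\alpha^2+\alpha^{-2}n\ell=2\sqrt{n\ell}.$$

Take $\tau=\lceil8\sqrt{n\ell}\,\rceil$, so that $\tau\le9\sqrt{n\ell}\le B$. By (7),
$$\sum_{w\in W}y(w)Z(w)\preceq3\Lambda\tau I+\frac1\tau\sum_{w\in W}Z(w)^2.$$
Evaluating at each $\xi_q$ and summing, we obtain
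$$E_2\le6\Lambda\tau\sqrt{n\ell}\,R+\frac{2\sqrt{n\ell}\,B}{\tau}\le54P\Lambda+B/4.\tag{11}$$

Equations (9), (10) and (11) give $B/4\le2R+64P\Lambda\le66P\Lambda$. This proves (6).

*Step 5: counting all counterexamples.*

Since $k\le P$, inequality (6) implies $B=O(P\log2P)$. The capacities double, and $P$ never decreases with time. So $O(P\log2P)$ counterexamples are recorded in total, including those in the unfinished list.

Let $M\ge1$ be the number of counterexamples of the core learner. An unrecorded one either refutes a trial or more than doubles $s$. There are at most $1+\log_2M$ trials. By (4) and (5), $s$ never decreases and is at most $n+d\ell$. Hence
$$M\le O(P\log2P)+1+\log_2M+\log_2(n+d\ell).$$
As $n+d\ell\le P^2$, we conclude that $M=O(P\log2P)$.

Finally, by Lemma 4 and the proof of Theorem 3, the algorithm of Figure 1 makes at most $kn^2+1+M$ mind changes. ∎

For example, let $k\ge2$ and take any ordered sample of strings of length at most $m$. Then $d<2k^m$, so at most $\mathrm{poly}(k,n,m)\,k^{m/2}$ of its examples are misclassified, however the sample was selected.

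## 4 Complexity.

### 4.1 Time complexity.

**Theorem 5.** *One execution of Figure 1 takes time polynomial in $k$, $|A|$ and $|w|$.*

**Proof.** We consider the operations in turn.

- *flip$(G,w)$.* By (1), the modified labelling has a DFA with at most $|G|+|w|+1$ states. To test whether $u<v$ matches $v$, find the least $z$ distinguishing their states, by breadth-first search in the product automaton. The answer is yes exactly when there is no such $z$ or $vz>w$.

  Starting from $Q=\{\lambda\}$, process the strings $qa$ in increasing order. Send each to the first state matching it, or add it to $Q$ if there is none. This builds the required automaton with polynomially many tests.

- *Candidates.* The strings distinguishing two states are accepted by a DFA with $|G|^2$ states. By deleting cycles, the least accepted length and the gaps between consecutive accepted lengths are at most $|G|^2$. The first $B+1$ accepted strings thus have length at most $(B+1)|G|^2$. They can be listed by dynamic programming.

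- *vote$(G,w)$.* For an old $t$ and $u<t$, the values of $\varphi_{t,u}$ depend on $u$ only through the state it reaches in $G$. The total weight $\mu$ of the strings $u<t$ reaching a given state is found by counting paths of each length, in the product of $G$ with a DFA for $\{u:u<t\}$. The first part of the potential is therefore computed exactly.

  The matrices have rational entries, dimension at most $2B(B+1)$, and operator norm at most $2B$. Polynomially many terms of the exponential series, evaluated in rational arithmetic, give total error at most $1$.

- *lookahead and revise.* By Lemma 3, lookahead makes polynomially many calls to the preceding procedures. A trial requires the DFA $U_j$ with $j=\log_2i$, a product construction and a minimization. So revise takes time polynomial in $k$, $|H|$, $i$, $B$ and the length of the counterexample.

- *replay$(Y,x)$.* This is the run of the core learner on the complete presentation of the language of $Y$, stopped at $x$. By Theorem 4 with $d=0$, it calls revise $O(k|Y|^2\log(2k|Y|))$ times. Throughout, $B\le i+2$, and the proof of Theorem 2 bounds the hypotheses polynomially in $|Y|$ and $|x|$. Each next counterexample is found in the product of $H$ and $Y$.

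Figure 1 calls flip at most once and replay at most twice, always with $|Y|\le|A|+|w|+1$. ∎

### 4.2 Space complexity.

Between examples the algorithm holds one DFA, the last string and one bit. Theorem 2 bounds the DFA. The list $W$ and the matrices exist only during an update, and by Theorem 5 they take polynomial space.

### 4.3 Lower bounds.

We first show that the merging rule alone does not satisfy Theorem 4.

**Proposition 1.** *Consider the learner which, on each counterexample $w$, only replaces $A$ by $\mathrm{flip}(A,w)$. For arbitrarily large $d$ there is an ordered presentation with $k=n=2$ and $\ell=O(\log d)$ on which it makes more than $d/3$ mind changes.*

**Proof.** Let $\Sigma=\{0,1\}$, $L=\{\lambda\}$, $b=2^j$ and $m=b+j$. Write a string of length $m$ as $pr$, where $p=p_0\cdots p_{b-1}$ and $r\in\{0,1\}^j$ is read as a number. Put $y(pr)=-1$ when $p_r=1$, and $y=+1$ on all other strings.

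Present $\lambda$ and then the $2^{m-1}$ strings with $y=-1$. On these strings $y$ agrees with $L$, and at the end $d<3\cdot2^{m-1}$.

After $\lambda$, the hypothesis is $C(y,\lambda)$. Suppose it is $C(y,x)$ after $x$, and let $w$ be the next presented string. We claim that it accepts every string in the interval $(x,w]$. Then $w$ causes a mind change to $C(y,w)$, and the proposition follows by induction.

Suppose instead that $v$ is the least rejected string in this interval. The hypothesis agrees with $y$ below $v$. Write $v=tz$, where $t$ is the shortest prefix that is not a state, and let $u=\rho(t)<t$. The strings $u$ and $t$ reach the same state, so
$$y(uz)=-1,\qquad y(uz')=y(tz')\quad\text{for all }z'<z.$$
In particular $|u|=|t|$ and $uz=pr$ with $p_r=1$. There are two cases.

- Suppose $|u|\ge b$, or $p=u0\cdots0$. Then the symbol $p_r$ lies within $u$. Change it to $0$, obtaining $u'<u$. For $z'<z$, the string $uz'$ is shorter than $m$ or equals $pr'$ with $r'<r$. In both situations $y(u'z')=y(uz')$. So $u'$ matches $t$, contrary to $u=\rho(t)$.

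- Otherwise $p=uz_1$, where $z_1$ contains a $1$. Every string $z'=0^{b-|u|}r'$ with $r'\in\{0,1\}^j$ then precedes $z$. The equalities $y(uz')=y(tz')$ force $u=t$, a contradiction. ∎

On these presentations, our algorithm makes $O(\sqrt d\log^2d)$ mind changes.

The next proposition concerns all efficient algorithms. It follows the approach of Daniely and Vardi [6], who derive hardness of learning from local pseudorandom generators.

**Proposition 2.** *Let $0\le\gamma<\beta<1/2$. Suppose that a deterministic learner over $\{0,1\}$ outputs consistent DFAs, takes time polynomial in $n$, $d$ and $|w|$ per example, and makes at most $(2n\ell)^c(d+1)^\gamma$ mind changes, where $c>0$.*

*Fix an integer $r>c/(\beta-\gamma)$, a finite set $V$, and any predicate $\pi:V^r\to\{\pm1\}$. There is a polynomial-time test whose input is $\lceil m^{\beta r}\rceil$ distinct tuples $(i_1,\dots,i_r)\in\{1,\dots,m\}^r$, each with a sign, and which behaves as follows for large $m$:*

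- *it accepts if the signs are $\pi(a_{i_1},\dots,a_{i_r})$ for some $a\in V^m$;*
- *it accepts with probability $o(1)$ if the signs are independent and uniform.*

**Proof.** Encode each tuple in $r\lceil\log_2m\rceil$ bits, and present the signed strings in order.

In the first case the signs are given by a DFA with $O(m)$ states. It remembers the values in $V$ already selected and the bits read of the current index. Moreover $d=O(m^r)$ and $\ell=O(\log m)$. The run therefore takes polynomial time, and the number of counterexamples is
$$O\bigl((m\log m)^c\,m^{\gamma r}\bigr)=o(m^{\beta r}).$$

Let the test accept if the run finishes within this time bound and fewer than a third of the examples are counterexamples. With uniform signs, each prediction is wrong with probability $1/2$, conditionally on the past. The acceptance probability is then $o(1)$. ∎

To our knowledge, polynomial-time tests that work for all predicates over all finite sets need about $m^{r/2}$ tuples; see [1]. Proposition 2 is thus evidence that the exponent $1/2$ in Theorem 4 is optimal for efficient learners. It is not an unconditional lower bound, and we do not claim that the dependence on $n$ and $\ell$ is optimal.
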